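# On the Number of Tasks Needed to Certify Feature Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Coding from a feature can match source coding for one task and require a higher rate when another task is added. We determine, up to absolute constants, how many tasks such a penalty can stay hidden from. Alphabets are finite, losses lie in $[0,1]$, and tasks are decoded separately from one message. Suppose the two rates agree at all tolerances on every subfamily of at most $k$ tasks, each task has at most $a$ predictions, and the whole family has source rate at most $R$ nats. In the worst case, the additional risk needed to serve the whole family from the feature at rate $LR$ has order
$$\min\Big\{1,\sqrt{\tfrac Rk\big(1+\tfrac{\ln a}{\ln 2L}\big)}\Big\}.$$
This holds for $a\ge3$, $R$ above an absolute constant, and $1+1/a\le L\le\exp(e^{R/8})$. For zero–one losses, the order is $\min\{1,\sqrt{R/k}\}$ for every $a\ge3$, and the range extends to $L=1$. In particular, three-class tasks can have exactly equal rates on all subfamilies of size proportional to $R/\epsilon^2$, while the whole family needs a feature rate doubly exponential in $R$ even when a small additional risk $\epsilon$ is allowed.

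## 1 Introduction

In coding for machines, a client computes a feature of its data and sends a compressed version to a server, which makes predictions from the message. For a fixed model output that the feature determines, coding the feature attains the same minimum rate as coding the source, provided both arrangements can produce the same outputs (Harell et al., 2025). Furutanpey and Bunte (2026) show that this equality depends on task scope. In their three-class example, the feature preserves the rate–distortion function of an original task and the Bayes predictions of an added task. The pair nevertheless requires $0.819$ bits from the feature and $0.635$ bits from the source.

That penalty is easy to detect, because the added task already exhibits it on its own. Consider a provider who checks much more. For every task in a large catalogue, every pair, and every subfamily of up to $k$ tasks, the provider verifies that the two rates agree exactly at every tolerance. *How large can the penalty for the whole catalogue still be?*

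We answer this question with a construction and a matching bound, for finite alphabets, bounded losses and separate task decoders. For classification under zero–one loss, the answer is a threshold. Let the catalogue have source rate at most $R$, and allow each task an additional risk $\epsilon$. If $k\ge8R/\epsilon^2$, the feature serves the whole catalogue at rate $R$. If $k\le cR/\epsilon^2$ for an absolute constant $c>0$, with $\epsilon$ small and $R$ large, the required feature rate can exceed $\exp(e^{R/8})$. Three classes suffice for this failure, and two do not.

For general bounded losses with $a$ predictions per task, the threshold also depends on the accepted rate factor $L$. In the parameter range of Theorem 1, it has order
$$\frac{R}{\epsilon^2}\Big(1+\frac{\ln a}{\ln 2L}\Big).$$
Neither threshold depends on the size of the source alphabet or of the catalogue.

## 2 Subfamilies and certification requirements

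### 2.1 Rates of subfamilies

We use the model of Furutanpey and Bunte (2026) with every prediction tuple permitted. Let $X$ be a finite source, $Y=g(X)$ a feature, and $Q$ a finite task family. Task $q$ has a finite target $T_q$, at most $a$ predictions, and a loss $d_q\in[0,1]$. For an encoder observation $O$, its conditional cost is $c_{q,O}(o,t)=\mathbb E[d_q(T_q,t)\mid O=o]$. The minimum asymptotic rate of a subfamily $S\subseteq Q$ at tolerances $\mathbf D$ is
$$R_O(\mathbf D;S)=\min_{p(\hat t_S\mid o)}\big\{I(O;\widehat T_S)\ \big|\ \mathbb E\,c_{q,O}(O,\widehat T_q)\le D_q\text{ for all }q\in S\big\},\tag{1}$$
which is infinite if the constraints are infeasible. Always $R_X\le R_Y$.

Rates are in nats. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

We call $Y$ **$k$-exact** if $R_Y(\mathbf D;S)=R_X(\mathbf D;S)$ for every $\mathbf D$ and every $S$ with $|S|\le k$. The **required allowance** $\varepsilon(k,R,a,L)$ is the infimum of all $\epsilon\ge0$ such that
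$$R_X(\mathbf D;Q)\le R\quad\Longrightarrow\quad R_Y(\mathbf D+\epsilon\mathbf 1;Q)\le LR\tag{2}$$
for every source, every family with at most $a$ predictions per task, every $k$-exact feature and every $\mathbf D$. We write $\varepsilon_{01}$ for the same quantity when all losses are $\mathbf 1\{T_q\ne\widehat T_q\}$.

### 2.2 Related Work

**Source and feature rates.** Martinian et al. (2008) show that an encoder benefits from observing error costs. Furutanpey and Bunte (2026) characterize rate equality for a given family through the cost differences between predictions used at an optimum. They also bound the penalty in terms of optimizers for that family. Enttsel and Corlay (2026) identify the posterior differences needed to match one operating point of a single classification task. Our question is what equality on subfamilies implies for a larger family.

**Families determined by few tasks.** For noiseless binary tasks, Hu et al. (2026) use an entropy increment to select a few tasks whose labels approximately determine all others. In (1), the labels are noisy and the tolerances are arbitrary, so transmitting the selected labels can cost far more than $R$. Soltanalian (2026) treats infinite task families through finite approximations under compactness assumptions. The preprint *Tensor Geometry of Shared Representations* (2026) constructs, in a different model, a conflict that first appears at a prescribed number of tasks.

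**Helly theorems and task generalization.** Proposition 2 has the form of a no-dimensional Helly theorem (Adiprasito et al., 2020; Ivanov, 2026), with a rate constraint replacing the norm ball. Here the channels for different subfamilies have different output alphabets, and a task outside the subfamily has no decoder yet. Bounds for learning a representation from sampled tasks depend on the complexity of an encoder class (Baxter, 2000; Maurer et al., 2016). We restrict encoders only by their rate.

**Techniques.** The construction uses a small-bias sample space (Naor and Naor, 1993; Alon et al., 1992). The zero–one upper bound follows the vector contraction argument of Maurer (2016). For general losses, we combine information-theoretic chaining (Asadi et al., 2018) and a paired sample (Steinke and Zakynthinou, 2020) with partitions that optimize the deterministic information bottleneck (Strouse and Schwab, 2017). Sampling from a posterior to control a margin goes back to Schapire et al. (1998) and Langford et al. (2001).

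## 3 Extending rate equality to the full task scope

### 3.1 The required risk allowance

**Theorem 1 (Required allowance).** *There is an absolute constant $R_0$ such that the following holds for all $k\ge1$, $a\ge3$, $R\ge R_0$ and $1\le L\le\exp(e^{R/8})$. For zero–one losses,*
$$\varepsilon_{01}(k,R,a,L)\asymp\min\Big\{1,\sqrt{R/k}\Big\}.\tag{3}$$
*For general losses, if also $L\ge1+1/a$,*
$$\varepsilon(k,R,a,L)\asymp\min\bigg\{1,\sqrt{\frac Rk\Big(1+\frac{\ln a}{\ln2L}\Big)}\bigg\}.\tag{4}$$

The right side of (3) does not involve $L$. For classification, multiplying the rate by a doubly exponential factor reduces the worst-case allowance by at most a constant factor. For general losses, additional rate helps until $L$ is a fixed power of $a$. Beyond that point, (4) has the same order as (3).

The upper bounds follow from Proposition 2 and the lower bounds from Proposition 3 (Appendix A.7).

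### 3.2 From subfamilies to the whole family

The upper bounds concern a single observation and a single tolerance vector. To obtain (2), we apply them with $O=Y$.

**Proposition 2 (Extension from subfamilies).** *Let $a\ge2$ and $R>0$. Suppose $R_O(\mathbf D;S)\le R$ whenever $|S|\le k$. Then $R_O(\mathbf D+\epsilon\mathbf1;Q)\le LR$ in each of the following cases.*

*(a) All losses are zero–one, $L=1$, and $\epsilon=\sqrt{8R/k}$.*

*(b) $L=1+\theta$ with $0<\theta\le1$, and $\epsilon=C\sqrt{(R/k)\ln(a/\theta)}$.*

*(c) $L\ge2$, and $\epsilon=C\sqrt{(R/k)(1+\ln a/\ln L)}$.*

The proof codes $k$ randomly sampled tasks and gives every task its Bayes decoder for the resulting message. For zero–one losses, this message is enough. For general losses, we append independently generated messages and let each decoder choose among them. Apart from a term of order $\epsilon$, any advantage of the sampled tasks over the others forces a corresponding gain from this choice (Appendices A.3–A.6).

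For general losses and $1\le L<1+1/a$, our bounds can differ by a logarithmic term. The lower bound in (4) still holds. For $k\ge R$, take $\theta=\sqrt{R/k}$ in (b) and send nothing with probability $\theta$. This gives rate at most $R$ with allowance $C\sqrt{(R/k)\ln(ak/R)}$.

## 4 Families with a hidden rate penalty

### 4.1 Shared confidence signs

As in the example of Furutanpey and Bunte (2026), each task has one prediction whose relative cost depends on a confidence sign that the feature discards. We make these signs nearly independent on small subfamilies, although together they have low entropy.

Fix positive integers $r,s,\ell,G$ with $G\ge r$ and $r\ell\le\exp(e^r)$, and put $\gamma=\frac16\sqrt{r/G}$. The family $Q$ consists of $G$ groups of $s\ell$ tasks. A *block* is a nonempty set of at most $s$ tasks from one group. The feature is a collection $Y=(Z_E)$ of independent fair signs, one for each block $E$.

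The source is $X=(Y,W)$, where $W$ is independent of $Y$, has entropy at most $7r$, and determines fair signs $A_1,\dots,A_{r\ell}$. Lemma 6 in Appendix A.1 supplies $W$ and these signs. Divide each group into $\ell$ fixed blocks of size $s$, called *cells*. Assign one sign $A_h$ to each cell, using each sign for at most $\lceil G/r\rceil\le2G/r$ cells. Let $K_q$ be the sign of the cell containing $q$.

Task $q$ may predict $0$, or a pair $(E,b)$ consisting of a block $E\ni q$ and a sign $b$. Its scores and conditional costs are
$$v_q(0)=\gamma K_q,\qquad v_q(E,b)=bZ_E,\qquad c_{q,X}(X,t)=\frac23+\frac{\gamma K_q}{12}-\frac{v_q(t)}4.\tag{5}$$
These costs lie in $[0,1]$, so they define a loss with target $T_q=X$.

When $s=1$, there are three predictions, and the three numbers $1-c_{q,X}(X,t)$ are positive and sum to one. Taking them as the conditional law of $T_q$ realizes (5) as a zero–one loss. The unique Bayes prediction is then $(\{q\},Z_{\{q\}})$ from either observation.

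**Proposition 3 (Hidden penalty).** *In this family, $Y$ is $Gs$-exact. At the common tolerance $D_q=2/3-\gamma/8$,*
$$R_X(\mathbf D;Q)\le7r,\qquad R_Y\Big(\mathbf D+\frac\gamma{16}\mathbf1;Q\Big)\ge\frac{r\ell}{1152}.\tag{6}$$
*Each task has three predictions if $s=1$, and at most $(9\ell)^s$ in general.*

For at most $Gs$ tasks, rate spent on the signs $Z_E$ is always at least as useful as rate spent on $W$. For the whole family, one transmission of $W$ serves every task, whereas each $Z_E$ serves at most $s$ tasks (Appendix A.2).

### 4.2 Limits of the construction

The family has optimal size up to a constant factor. It is a union of $\ell$ subfamilies of size $Gs$. Coding these separately shows that any $Gs$-exact feature has $R_Y\le\ell R_X$ on a family of this size, and (6) gives $R_Y\ge\ell R_X/8064$.

The number of predictions cannot be reduced below three.

**Proposition 4 (Two predictions).** *If every task has at most two predictions and $Y$ is $1$-exact, then $R_Y(\mathbf D;Q)=R_X(\mathbf D;Q)$ for every $\mathbf D$.*

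The doubly exponential growth cannot be increased either, once $k$ exceeds a bound that does not involve $R$.

**Proposition 5 (Largest penalty).** *Let $a\ge2$, $0<\epsilon\le1$ and $k\ge C(\ln a)^2/\epsilon^2$. If $Y$ is $k$-exact and $R_X(\mathbf D;Q)\le R$, then*
$$R_Y(\mathbf D+\epsilon\mathbf1;Q)\le a^{\,2+\exp(6(R+1)/\epsilon)}.$$

Both propositions are proved in Appendix A.8. Consider three-class zero–one tasks with a small fixed $\epsilon$ and $k\ge C/\epsilon^2$. The worst-case feature rate in (2) is at most $R$ while $R\le k\epsilon^2/8$. Once $R\ge Ck\epsilon^2$, it lies between $\exp(e^{R/8})$ and $\exp(e^{CR/\epsilon})$.

## 5 Conclusion

A feature can match source coding exactly on all small subfamilies and still incur a doubly exponential penalty on the whole family. For zero–one losses with at least three classes, large $R$ and small $\epsilon$, the subfamily size needed to exclude this has order $R/\epsilon^2$. In the range of Theorem 1, general bounded losses multiply this size by $1+\ln a/\ln2L$.

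We have not optimized the constants, and a logarithmic gap remains for general losses when $L<1+1/a$. Our results assume separate task decoders and do not cover restrictions on the joint prediction tuple.

## References

K. Adiprasito, I. Bárány, N. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.

N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

A. Enttsel and V. Corlay. Model-aware rate-distortion benchmarks and operating-point information requirements for task-oriented source coding. arXiv:2612.11365, 2026.

A. Furutanpey and K. Bunte. On task scope and information retention in source coding. arXiv:2609.37575, 2026.

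A. Harell et al. Rate-distortion theory in coding for machines and its applications. *IEEE TPAMI*, 2025. arXiv:2305.17295.

L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

G. Ivanov. On Banach spaces with the Helly approximation property. arXiv:2603.22743, 2026.

J. Langford, M. Seeger, and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. *ICML*, 2001.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

E. Martinian, G. Wornell, and R. Zamir. Source coding with distortion side information. *IEEE Transactions on Information Theory*, 2008.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

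J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 1993.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.

M. Soltanalian. Why finite intelligence works in an infinite world: a mathematical theory. arXiv:2611.18538, 2026.

T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

D. Strouse and D. Schwab. The deterministic information bottleneck. *Neural Computation*, 2017.

*Tensor Geometry of Shared Representations: Information, Realizability, and Learning*. arXiv:2612.37997, 2026.

## Appendix A. Proofs

We write $\mathrm{KL}$ for relative entropy and repeatedly use the variational inequality
$$\mathbb E_PF\le\mathrm{KL}(P\Vert P')+\ln\mathbb E_{P'}e^F.\tag{7}$$

### A.1 Confidence signs of low entropy

**Lemma 6.** *Let $r$ and $n\le\exp(e^r)$ be positive integers. There are a finite variable $W$ with $H(W)\le7r$ and fair signs $A_1,\dots,A_n$, determined by $W$, such that for all $\alpha\in[0,\infty)^n$,*
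$$\ln\mathbb E\,e^{\langle\alpha,A\rangle}\le\frac12\|\alpha\|_2^2+\frac1{2r}\|\alpha\|_1^2.$$

*Proof.* Draw $N=\lceil13re^{3r}\rceil$ independent uniform vectors in $\{\pm1\}^n$. Fix a nonempty set of at most $6r$ coordinates. By Hoeffding's inequality, the product of these coordinates, averaged over the $N$ vectors, exceeds $e^{-r}$ with probability at most $\exp(-6.5re^r)$. There are at most $n^{6r}\le\exp(6re^r)$ such sets. We can therefore fix vectors for which all these averages are at most $e^{-r}$.

Let $W$ consist of a uniform index and an independent fair sign, and let $A$ be the indexed vector multiplied by that sign. Then $H(W)=\ln2N\le7r$, and the odd moments of $\langle\alpha,A\rangle$ vanish.

For $1\le p\le3r$, expand $\mathbb E\langle\alpha,A\rangle^{2p}$. The terms in which every index occurs an even number of times sum to the corresponding moment for independent signs, which is at most $(2p-1)!!\,\|\alpha\|_2^{2p}$. The other terms sum to at most $e^{-r}\|\alpha\|_1^{2p}$. For $p>3r$, the whole moment is at most $\|\alpha\|_1^{2p}$.

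Now $p!/r^p\ge e^{-r}$ for all $p$, and $p!/r^p\ge1$ for $p>3r$. Since $p!\le(2p-1)!!$, in both cases
$$\mathbb E\langle\alpha,A\rangle^{2p}\le(2p-1)!!\,\big(\|\alpha\|_2^2+\|\alpha\|_1^2/r\big)^p.$$
Summing the exponential series proves the lemma. ∎

### A.2 Exactness on subfamilies and the family penalty

We prove Proposition 3. Since $\mathbb EK_q=0$, the risk of task $q$ is $\frac23-\frac14\mathbb Ev_q(\widehat T_q)$. For $S\subseteq Q$ and $\lambda\in[0,\infty)^S$, define
$$\Psi_O(\lambda)=\max_{p(\hat t_S\mid o)}\Big\{\sum_{q\in S}\lambda_q\mathbb Ev_q(\widehat T_q)-I(O;\widehat T_S)\Big\}.$$
The channels form a compact convex set, and mutual information is convex and continuous on it. The minimax theorem therefore gives
$$R_O(\mathbf D;S)=\sup_{\lambda\ge0}\Big\{\sum_{q\in S}\lambda_q\big(\tfrac83-4D_q\big)-\Psi_O(\lambda)\Big\}\tag{8}$$
for every $\mathbf D$, including infeasible ones. For exactness, it suffices to prove $\Psi_X(\lambda)\le\Psi_Y(\lambda)$ when $|S|\le Gs$.

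**Reduction to the confidence predictions.** Write $\lambda(E)=\sum_{q\in E}\lambda_q$. For $S'\subseteq S$, let
$$\Gamma(S')=\max_{\mathcal P}\sum_{E\in\mathcal P}\ln\cosh\lambda(E),$$
where $\mathcal P$ ranges over the partitions of $S'$ into blocks. Joining partitions shows that $\Gamma(S')+\Gamma(S\setminus S')\le\Gamma(S)$.

Take an optimal partition of $S$. Pass each of its signs $Z_E$ through an independent binary symmetric channel with correlation $\tanh\lambda(E)$ and output $b_E$. Let all tasks in $E$ predict $(E,b_E)$. The weighted score minus the rate for this block is $\ln\cosh\lambda(E)$, so $\Psi_Y(\lambda)\ge\Gamma(S)$.

Applying (7) to the law of $X$ given each prediction tuple yields
$$\Psi_X(\lambda)\le\max_t\ln\mathbb E\exp\Big(\sum_{q\in S}\lambda_qv_q(t_q)\Big).\tag{9}$$
Fix a tuple $t$, and let $S_0$ be the set of tasks predicting $0$. Classify the other tasks by the block $E$ that they name. Each class is a subset of $E$ and is therefore a block. The coefficient of $Z_E$ is at most the weight of that class in absolute value. By independence, these tasks contribute at most $\Gamma(S\setminus S_0)$ to (9). It remains to show that
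$$\ln\mathbb E\exp\Big(\gamma\sum_{q\in S_0}\lambda_qK_q\Big)\le\Gamma(S_0).\tag{10}$$

**Bounding the confidence predictions.** Put $\Lambda=\frac52\Gamma(S_0)$. Since $\ln\cosh x\ge\frac25\min\{x,x^2\}$ for $x\ge0$, every partition of $S_0$ into blocks satisfies
$$\sum_E\min\{\lambda(E),\lambda(E)^2\}\le\Lambda.$$
We use two partitions. The first consists of the nonempty intersections of $S_0$ with the cells. The second has as few blocks as possible, hence at most $G+|S_0|/s\le2G$.

Call a task heavy if its block in either partition has weight above one. Heavy tasks have total weight at most $2\Lambda$, so they contribute at most $2\gamma\Lambda\le\Lambda/3$ to the exponent in (10).

Let $\alpha_h$ be $\gamma$ times the total weight of the remaining tasks whose cell is assigned $A_h$. Cauchy–Schwarz over the first and second partitions, respectively, gives
$$\|\alpha\|_2^2\le\gamma^2\,\frac{2G}r\,\Lambda=\frac\Lambda{18},\qquad\|\alpha\|_1^2\le\gamma^2\,2G\,\Lambda=\frac{r\Lambda}{18}.$$
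By Lemma 6, the left side of (10) is at most $\Lambda/3+\Lambda/18=\frac{35}{36}\Gamma(S_0)$. Hence $Y$ is $Gs$-exact.

**The whole family.** From $X$, send $W$. Task $q$ predicts $0$ if $K_q=1$, and $(\{q\},1)$ otherwise. Its mean score is $\gamma/2$, which gives the first inequality in (6).

Given $Y$, prediction $0$ has conditional mean score zero. Set every $\lambda_q$ equal to $\lambda=\gamma/(4s)$. The argument for (9), applied to the conditional mean scores given $Y$, yields
$$\Psi_Y\le\Gamma(Q)\le\lambda^2s|Q|/2,$$
because $\ln\cosh x\le x^2/2$ and blocks have size at most $s$. The relaxed tolerances require mean score $\gamma/4$ for each task. By (8), the feature rate is at least
$$|Q|\Big(\frac{\lambda\gamma}4-\frac{\lambda^2s}2\Big)=\frac{|Q|\gamma^2}{32s}=\frac{r\ell}{1152}.$$

Finally, a group contains at most $\sum_{j\le s}\binom{s\ell}j\le(e\ell)^s$ blocks. Each task thus has at most $1+2(e\ell)^s\le(9\ell)^s$ predictions. ∎

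### A.3 Sampled tasks and appended messages

Assume the hypothesis of Proposition 2, and let $p$ be the law of $O$. A *message* is a finite variable generated from $O$, and its rate is its mutual information with $O$. Put
$$u_{q,t}(o)=D_q-c_{q,O}(o,t),\qquad f_q(\pi)=\max_t\langle\pi,u_{q,t}\rangle,$$
where $\langle\pi,u\rangle$ is the mean of $u$ under a distribution $\pi$ on observations.

Fix a distribution $\mu$ on $Q$. The *deficit* of a message with given decoders is the $\mu$-average of risk minus tolerance. The risk vectors attainable at rate at most $LR$ form a compact convex set. By the minimax theorem, it suffices to find, for each $\mu$, a message of rate at most $LR$ and deficit at most $\epsilon$.

Draw $S=(q_1,\dots,q_k)$ from $\mu^k$, independently of $O$. Generate $\widehat T_S$ by an optimal channel for these tasks, and set $M=(S,\widehat T_S)$. Let $\pi$ be the posterior of $O$ given $M$. Then
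$$\mathbb E\,\mathrm{KL}(\pi\Vert p)=I(O;M)\le R,\qquad\mathbb E[\pi\mid S]=p.\tag{11}$$

We use two joint laws of a task $q$ and the message $M$. Under $\mathbb E_{\rm in}$, the task is $q_i$ for a uniform index $i$. Under $\mathbb E_{\rm out}$, it is an independent draw from $\mu$. The sampled tasks meet their tolerances, so $\mathbb E_{\rm in}f_q(\pi)\ge0$. With Bayes decoders, $M$ has deficit $-\mathbb E_{\rm out}f_q(\pi)$.

Now let $M_0$ be any message, with decoders $\hat t_q$ and deficit $d$. Define
$$\phi_q(o)=\mathbb E\big[u_{q,\hat t_q(M_0)}(o)\mid O=o\big],\qquad z=z_q(\pi)=\max_t\langle\pi,u_{q,t}-\phi_q\rangle.\tag{12}$$
The functions $u_{q,t}-\phi_q$ take values in $[-1,1]$. Write $z^+=\max\{z,0\}$.

**Lemma 7.** *We have $d\le\mathbb E_{\rm in}z$. For every $\theta\in[0,1]$, some message has rate at most $I(O;M_0)+\theta R$ and deficit $d-\theta\,\mathbb E_{\rm out}z^+$.*

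*Proof.* By (11), $\langle\pi,\phi_q\rangle$ has mean $-d$ under both laws. This gives the first claim.

Generate $M$ conditionally independently of $M_0$ given $O$, and append it with probability $\theta$, using an independent coin. The rate increases by at most $\theta R$. Decoder $q$ uses the Bayes prediction from $M$ if $M$ is present and $z_q(\pi)>0$. Otherwise it uses $\hat t_q(M_0)$.

Given $M$, the old prediction has mean payoff $\langle\pi,\phi_q\rangle$ by conditional independence, and the new one has mean payoff $f_q(\pi)$. Each switch therefore gains $z_q(\pi)$. ∎

### A.4 Zero–one losses

We prove Proposition 2(a). The deficit of $M$ is at most $(\mathbb E_{\rm in}-\mathbb E_{\rm out})f_q(\pi)$. Terms depending only on $q$ cancel in this difference. We may therefore take $f_q(\pi)=\max_t\langle\pi,\eta_{q,t}\rangle$, where $\eta_{q,t}(o)=\Pr(T_q=t\mid O=o)$.

For $\beta>0$ and independent fair signs $\sigma_i$, (11) and symmetrization give
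$$k(\mathbb E_{\rm in}-\mathbb E_{\rm out})f_q(\pi)-2\beta R\le2\,\mathbb E\sup_\nu\Big\{\sum_i\sigma_if_{q_i}(\nu)-\beta\,\mathrm{KL}(\nu\Vert p)\Big\},\tag{13}$$
where $\nu$ ranges over distributions on the support of $p$.

Fix $S$, and let $\xi_i=\sum_t\sigma_{it}\eta_{q_i,t}$ with further independent fair signs. Jensen's inequality gives
$$f_{q_i}(\nu)-f_{q_i}(\nu')\le\max_t|\langle\nu-\nu',\eta_{q_i,t}\rangle|\le\mathbb E|\langle\nu-\nu',\xi_i\rangle|.$$
Consequently, for any bounded function $F$,
$$\begin{aligned}\mathbb E\sup_\nu\{F(\nu)+\sigma_if_{q_i}(\nu)\}&=\tfrac12\sup_{\nu,\nu'}\{F(\nu)+F(\nu')+f_{q_i}(\nu)-f_{q_i}(\nu')\}\\&\le\tfrac12\,\mathbb E\sup_{\nu,\nu'}\{F(\nu)+F(\nu')+|\langle\nu-\nu',\xi_i\rangle|\}\\&=\mathbb E\sup_\nu\{F(\nu)+\langle\nu,\xi_i\rangle\}.\end{aligned}$$

Replace the $k$ terms in (13) one at a time. By (7), Jensen's inequality and $\sum_t\eta_{q,t}(o)^2\le1$, the right side of (13) is then at most
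$$2\beta\ln\mathbb E\exp\Big(\sum_i\xi_i(O)/\beta\Big)\le k/\beta.$$
The deficit is at most $2\beta R/k+1/\beta$, whose minimum over $\beta$ is $\sqrt{8R/k}$. ∎

### A.5 Rate factors close to one

**Lemma 8.** *Let $\omega$ be a finite variable with $I(O;\omega)\le R$ that determines a uniform vector $\sigma\in\{\pm1\}^k$. Let $\pi$ be the posterior of $O$ given $\omega$. For $i\le k$, let $z_i(\nu)=\max_t\langle\nu,w_{it}\rangle$ be a maximum over at most $a$ functions with $|w_{it}|\le1$, where $a\ge2$. Let $V_i$ be $z_i(\pi)$ or $|z_i(\pi)|$, and put $\Delta=\frac1k\sum_i\mathbb E|V_i|$. Then, for $0<\delta\le1$,*
$$\Big|\frac1k\sum_i\mathbb E\,\sigma_iV_i\Big|\le\delta\Delta+C\sqrt{\frac Rk\ln\frac a\delta}.$$

*Proof.* The left side is at most one, so we may assume $k\ge R$.

**Nested partitions.** Let $U_0$ be the trivial partition of the values of $\omega$. For $j\ge1$, let $U_j$ maximize $4^jI(O;U)-H(U)$ over the partitions $U$ refining $U_{j-1}$. No refinement of $U_j$ increases this objective. The same holds for $j=0$, because $I(O;U)\le H(U)$.

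Comparison with $U_{j-1}$ gives $H(U_j\mid U_{j-1})\le4^jI(O;U_j\mid U_{j-1})$. These conditional informations sum to at most $R$, so
$$\sum_j4^{-j}H(U_j)\le\tfrac43R.\tag{14}$$

Let $\pi_j=\mathbb E[\pi\mid U_j]$. Fix a part of $U_j$, a function $w$ with $|w|\le1$, and $y>0$. Suppose the event $\{\langle\pi-\pi_j,w\rangle>y\}$ has conditional probability $\alpha>0$ in that part, and split the part along this event. Per unit probability of the part, the information increases by at least $\alpha y^2/2$, by Pinsker's inequality. The entropy increases by at most $\alpha\ln(e/\alpha)$.

Optimality therefore forces $\alpha\le\exp(1-4^jy^2/2)$. Applying this to $\pm w$ and integrating gives
$$\mathbb E\big[\exp\big(4^j\langle\pi-\pi_j,w\rangle^2/4\big)\mid U_j\big]\le1+2e<e^2.\tag{15}$$
By Jensen's inequality, (15) also holds with $\pi_{j+1}$ in place of $\pi$. It also shows that $\pi_j\to\pi$.

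**Approximation errors.** Let $t_i$ attain the maximum in $z_i(\pi)$, and put $h_{ij}=I(t_i;U_{j+1}\mid U_j)$. The chain rule gives $\sum_jh_{ij}\le\ln a$. Apply (7) to the laws of $U_{j+1}$ given $(U_j,t_i)$ and given $U_j$. With (15), this yields
$$4^j\,\mathbb E\langle\pi_{j+1}-\pi_j,w_{it_i}\rangle^2\le4(h_{ij}+2).\tag{16}$$
If $t'$ attains the maximum in $z_i(\pi_j)$, chosen as a function of $U_j$, then
$$\langle\pi-\pi_j,w_{it'}\rangle\le z_i(\pi)-z_i(\pi_j)\le\langle\pi-\pi_j,w_{it_i}\rangle.$$
We bound the left side by (15), and the right side by telescoping and (16). This gives the first estimate below. The second follows by summing (15) over the at most $a$ functions $w_{it}$.
$$\|z_i(\pi)-z_i(\pi_j)\|_2\le C\sum_{l\ge j}2^{-l}\sqrt{1+h_{il}},\qquad\|z_i(\pi)-z_i(\pi_j)\|_3\le C2^{-j}\sqrt{\ln a}.$$
Put $V_{ij}=\mathbb E[V_i\mid U_j]$. Absolute value is $1$-Lipschitz and conditional expectation is a contraction, so $V_i-V_{ij}$ satisfies both estimates with $C$ doubled.

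Let $e_j^2=\frac1k\sum_i\|V_i-V_{ij}\|_2^2$. The first estimate and Cauchy–Schwarz give
$$4^je_j^2\le\frac Ck\sum_i\sum_{l\ge j}2^{j-l}(1+h_{il}).$$
Hence, for every finite set $\mathcal J$ of levels,
$$\sum_{j\in\mathcal J}4^je_j^2\le C(|\mathcal J|+\ln a).\tag{17}$$
The average first absolute moment of $V_i-V_{ij}$ is at most $2\Delta$. The second estimate and the inequality $\mathbb E\zeta^2\le(\mathbb E|\zeta|\,\mathbb E|\zeta|^3)^{1/2}$ therefore give
$$4^je_j^2\le C(2^j\Delta)^{1/2}\ln a.\tag{18}$$

Let $J$ be the least integer with $4^J\ge k/R$. Sum (18) over the levels with $2^j\Delta\le1$, which is a geometric series. Use (17) for the other levels up to $J$, of which there are at most $C(1+\ln^+(\Delta^2k/R))$. We obtain
$$\sum_{j\le J}4^je_j^2\le C\big(\ln a+\ln^+(\Delta^2k/R)\big).\tag{19}$$

**Correlation with the signs.** Pinsker's inequality and independence of the signs give
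$$\sum_i\|\mathbb E[\sigma_i\mid U_j]\|_2^2\le2\sum_iI(\sigma_i;U_j)\le2H(U_j).$$
Write $V_i=V_{i0}+\sum_{j<J}(V_{i,j+1}-V_{ij})+(V_i-V_{iJ})$. The first term is constant. The $j$th increment is a function of $U_{j+1}$ with $L^2$ norm at most $\|V_i-V_{ij}\|_2$. Cauchy–Schwarz, (14) and (19) now give
$$\Big|\frac1k\sum_i\mathbb E\sigma_iV_i\Big|\le\sum_{j<J}e_j\sqrt{\frac{2H(U_{j+1})}k}+e_J\le C_1\sqrt{\frac Rk\Big(\ln a+\ln^+\frac{\Delta^2k}R\Big)}$$
for an absolute constant $C_1\ge1$. The lemma follows from $\ln^+x\le\kappa x+\ln(1/\kappa)$ with $\kappa=(\delta/C_1)^2$. ∎

**Proof of Proposition 2(b).** Let $M_0$ be a copy of $M$ with Bayes decoders, and define $z$ by (12). Then $\mathbb E_{\rm out}z=0$, so $\mathbb E_{\rm out}|z|=2\,\mathbb E_{\rm out}z^+$.

Generate $S$ by drawing $2k$ independent tasks $q_i^+,q_i^-$ from $\mu$ and setting $q_i=q_i^{\sigma_i}$ for independent fair signs $\sigma_i$. The unselected tasks are independent of $M$. For $V_q=z_q(\pi)$ or $V_q=|z_q(\pi)|$, it follows that
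$$(\mathbb E_{\rm in}-\mathbb E_{\rm out})V_q=\frac1k\sum_i\mathbb E\,\sigma_i\big(V_{q_i^+}-V_{q_i^-}\big).$$
Given the $2k$ tasks, $\omega=(\sigma,\widehat T_S)$ has rate at most $R$ and posterior $\pi$. Apply Lemma 8 to each of the two lists and average over the lists. With $\delta=\theta/8$ and $\tau=C\sqrt{(R/k)\ln(a/\theta)}$, this gives
$$(\mathbb E_{\rm in}-\mathbb E_{\rm out})V_q\le\delta\,(\mathbb E_{\rm in}+\mathbb E_{\rm out})|z|+\tau.$$

The choice $V_q=|z|$ gives $\mathbb E_{\rm in}|z|\le3\,\mathbb E_{\rm out}|z|+2\tau$. The choice $V_q=z$ then gives
$$d\le\mathbb E_{\rm in}z\le4\delta\,\mathbb E_{\rm out}|z|+2\tau=\theta\,\mathbb E_{\rm out}z^++2\tau.$$
By Lemma 7, some message has rate at most $(1+\theta)R$ and deficit at most $2\tau$. ∎

### A.6 Large rate factors

We prove Proposition 2(c). For $2\le L<e^4$, use (b) with $\theta=1$. Otherwise put
$$\lambda=\tfrac14\ln L\ge1,\qquad\rho=\sqrt{\frac Rk\Big(1+\frac{\ln a}\lambda\Big)}.$$
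We may assume $\rho<1$. We claim that, for every message $M_0$, the variable $z$ in (12) satisfies
$$\mathbb E_{\rm in}z^+\le3e^\lambda\,\mathbb E_{\rm out}z^++C_2\rho\tag{20}$$
with an absolute constant $C_2$.

Given $M$, draw $n$ independent observations $O^n$ from $\pi$, and let $\hat\pi$ be their empirical distribution. Conditional independence gives $I(M;O^n)\le nR$. The sampled tasks are independent, so $\sum_iI(q_i;O^n)\le nR$. By convexity, the relative entropy between the two laws of $(q,O^n)$ is at most $nR/k$. For every event $\mathcal E$ determined by $(q,O^n)$, (7) with $F=\lambda\mathbf 1_{\mathcal E}$ therefore gives
$$P_{\rm in}(\mathcal E)\le e^\lambda P_{\rm out}(\mathcal E)+\frac{nR}{k\lambda}.$$

For $y\in[\rho,1]$, take $n(y)=\lceil8y^{-2}\ln(2ae^\lambda y^2/\rho^2)\rceil$. Under either law, Hoeffding's inequality and a union bound over predictions show that $|z_q(\hat\pi)-z|>y/2$ has probability at most $e^{-\lambda}\rho^2/y^2$. With $\mathcal E=\{z_q(\hat\pi)>y\}$, we obtain
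$$P_{\rm in}(z>3y/2)\le e^\lambda P_{\rm out}(z>y/2)+\frac{2\rho^2}{y^2}+\frac{n(y)R}{k\lambda}.$$
Integrate over $[\rho,1]$, using $z\le1$ and $\int_\rho^1n(y)\,dy\le C(\lambda+\ln a)/\rho$. The result is
$$\tfrac23\,\mathbb E_{\rm in}z^+-\rho\le2e^\lambda\,\mathbb E_{\rm out}z^++C\rho,$$
which proves (20).

By (20) and Lemma 7 with $\theta=1$, additional rate $R$ changes the deficit from $d$ to some $d'$ with
$$d'-C_2\rho\le\big(1-e^{-\lambda}/3\big)(d-C_2\rho).$$
Start from the message in (b) with $\theta=1$. It has rate at most $2R$ and deficit at most $C\sqrt{(R/k)\ln a}\le C\sqrt\lambda\,\rho$. After $\lceil3\lambda e^\lambda\rceil$ steps, the deficit is at most $C_2\rho+Ce^{-\lambda}\sqrt\lambda\,\rho\le C\rho$. The rate is at most $(3+3\lambda e^\lambda)R\le e^{4\lambda}R=LR$. ∎

### A.7 Choice of parameters in Theorem 1

If $Y$ is $k$-exact and $R_X(\mathbf D;Q)\le R$, then $R_Y(\mathbf D;S)\le R$ whenever $|S|\le k$. The upper bound in (3) follows from Proposition 2(a). The upper bound in (4) follows from (b) with $\theta=1/a$ when $L<2$, and from (c) otherwise. Allowance one always suffices, since losses lie in $[0,1]$.

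For the lower bounds, take
$$r=\lfloor R/7\rfloor,\qquad\ell=\lceil20000L\rceil.$$
For large enough $R_0$, we have $7r\le R\le14r$, and $L\le\exp(e^{R/8})$ implies $r\ell\le\exp(e^r)$. Also $r\ell/1152>LR$.

For (3), take $s=1$. For (4), take $s=\max\{1,\lfloor\ln a/\ln(9\ell)\rfloor\}$, so that $s\ge c(1+\ln a/\ln2L)$. In both cases, each task has at most $a$ predictions.

With $G=\max\{r,\lceil k/s\rceil\}$, Proposition 3 gives a $k$-exact feature for which (2) fails at
$$\epsilon=\frac1{96}\sqrt{r/G}\ge c\min\big\{1,\sqrt{Rs/k}\big\}.$$
This proves both lower bounds. ∎

### A.8 Two predictions and the largest penalty

**Proof of Proposition 4.** Suppose one prediction minimizes a task's conditional cost at every source value of positive probability. Then either that constant prediction meets the tolerance, or both rates are infinite. We can therefore remove such tasks.

For each remaining task, both constant predictions have risk strictly above the Bayes risk. For large $\lambda$, every minimizer of $I(X;\widehat T_q)+\lambda\,\mathbb Ec_{q,X}$ consequently uses both predictions. By $1$-exactness, this objective has the same minimum from $Y$.

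Proposition 1 of Furutanpey and Bunte (2026) states that, when these minima agree, the cost differences between the predictions used by some source optimum are functions of $Y$. Thus the cost difference of every remaining task is a function of $Y$. Averaging any joint prediction channel over $X$ given $Y$ then preserves all risks and does not increase the rate. ∎

**Proof of Proposition 5.** Let $\widehat T$ be an optimal source prediction tuple. The strong functional representation lemma (Li and El Gamal, 2018) provides $V$, independent of $X$, such that $\widehat T$ is a function of $(X,V)$ and, in bits,
$$H(\widehat T\mid V)\le I(X;\widehat T)+\log_2\big(I(X;\widehat T)+1\big)+4.$$
In nats, this is at most $3(R+1)$.

Put $N=\exp(6(R+1)/\epsilon)$. Replace $\widehat T$ by a fixed tuple whenever its conditional probability given $V$ is below $1/N$. By Markov's inequality, this increases each risk by at most $\epsilon/2$. Each value $v$ of $V$ now specifies a deterministic code with at most $N+1$ messages. Let $\mathbf D(v)$ be its risk vector.

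Number each task's predictions within $\{1,\dots,a\}$, and classify tasks by their decoder map in this code. There are at most $a^{N+1}$ classes. All tasks in one class output the same number, so the class has source rate at most $\ln a$ at tolerances $\mathbf D(v)$.

By $k$-exactness and Proposition 2(b), applied with rate $\ln a$ and $\theta=1$, each class has feature rate at most $2\ln a$ at tolerances $\mathbf D(v)+\frac\epsilon2\mathbf1$. Using conditionally independent channels for the classes gives
$$R_Y\big(\mathbf D(v)+\tfrac\epsilon2\mathbf1;Q\big)\le2a^{N+1}\ln a\le a^{N+2}.$$
Finally, $R_Y$ is convex and nonincreasing in the tolerances, and $\mathbb E\,\mathbf D(V)\le\mathbf D+\frac\epsilon2\mathbf1$. Averaging over $V$ proves the proposition. ∎
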